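\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tn}{T^\star_{\mathrm{norm}}}
\newcommand{\Tm}{T^\star_{\mathrm{met}}}
\newcommand{\para}[1]{\medskip\noindent\textit{#1}\ }

\title{Sharp Fairness Guarantees via the Wasserstein Dependency\\ of Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be made fairer by lowering the Wasserstein Dependency Measure $I_W$ between its hidden representation $Z_y$ and the representation $Z_a$ of a network that predicts a sensitive attribute. Leteno et al.\ (2025) bound the resulting dependency between the hard predictions $\hat Y$ and $\hat A$. Their bound has a logarithmic factor, grows with the number of classes, and needs a tuned softmax temperature, whose necessity they leave open. We remove all three. For $L$-Lipschitz heads whose margins are both at least $\xi$ with probability $1-\delta$,
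\[
I_W(\hat Y,\hat A)\le \frac{L}{\xi}\,I_W(Z_y,Z_a)+2\delta .
\]
This follows from a closed formula that we prove to be the exact worst case over all numbers of classes. It is exact for representations in metric spaces, and under the original hypotheses for the $1$-norm and the $\infty$-norm. For the other $p$-norms it is exact to first order. For every $p$, we deduce the complete list of valid linear bounds. We also give sharp extensions to arbitrary margin distributions and to the true sensitive attribute.
\end{abstract}

\section{Introduction}

Group fairness is a requirement on the decisions of a model: their distribution should not vary much from one sensitive group to another. Decisions are discrete and provide no gradient, so training methods usually act on hidden representations instead. The value of such a method then rests on a quantitative question. How unfair can the decisions remain when the representations are almost independent of the sensitive information?

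We study this question for Wasserstein Fair Classification \citep{leteno2023,leteno2025}. This method penalizes $I_W(Z_y,Z_a)$, where $Z_y$ is a representation of the classifier and $Z_a$ is a representation of a proxy for the sensitive attribute, called the \textit{demonic} model. The result that justifies the penalty is Theorem~5 of \citet{leteno2025}. It bounds $I_W(\hat Y,\hat A)$ by a term of order $I_W\log(1/I_W)$ in the latent dependency, plus the probability of a small margin multiplied by roughly the number of classes. Its proof replaces the argmax by a softmax with a chosen temperature, and its authors ask whether this choice is needed. They give no lower bound.

\para{Contributions}
We treat the question as an extremal problem. First, we prove a closed-form bound $\Phi_p$ that is never larger than the earlier one, holds under weaker hypotheses, and involves no temperature, logarithm or number of classes (Theorem~\ref{thm:main}). Second, we build instances that match it (Theorem~\ref{thm:lower}). This identifies the best constants in every linear bound, for every $p$, and one of these bounds is already optimal for binary labels and attributes (Corollary~\ref{cor:linear}). Third, we characterize the worst case for any joint law of the margins, and obtain the optimal rate and constant under a polynomial margin condition (Theorem~\ref{thm:law} and Corollary~\ref{cor:rate}). Finally, we find the exact cost of replacing the sensitive attribute by its prediction (Lemma~\ref{lem:proxy} and Theorem~\ref{thm:true}).

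\para{Organization of the paper}
Section~\ref{sec:related} reviews the closest work. Section~\ref{sec:prelim} fixes the setting and recalls the bound to be improved. Section~\ref{sec:results} states the results. Sections~\ref{sec:conclusion} and~\ref{sec:limits} discuss what they settle and what they do not. All proofs are in the appendices.

\section{Related Works}\label{sec:related}

To our knowledge, Theorem~5 of \citet{leteno2025} has not been improved since it appeared. Three lines of work bear on it.

\para{Fairness guarantees from dependency measures}
The measure $I_W$ was proposed for representation learning by \citet{ozair2019}, and its general theory is developed by \citet{nies2021}. Fairness has also been bounded through an adversarial objective \citep{madras2018}, mutual information \citep{gupta2021} and distance covariance \citep{shi2025}. More recently, \citet{shkabrii2026} use the Hilbert--Schmidt Independence Criterion to bound the gap between the mean logits of a linear head. These fairness bounds use other penalties, and they compare a representation with the attribute itself. In our setting there are two representations, and both pass through an argmax.

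\para{Margins and optimal transport}
A margin divided by the Lipschitz constant of the logit differences bounds the distance to the decision boundary from below \citep{hein2017,tsuzuku2018}. \citet{mangold2023} use margins in a similar way to show that group fairness is stable under perturbations of the model. The ramp function in our proof is standard in margin theory \citep{koltchinskii2002}, and margins were combined with Wasserstein distances by \citet{dhouib2020} and \citet{chuang2021}. The closest exact result is the worst-case probability of an event over a Wasserstein ball \citep{blanchet2019,gao2023,chen2018}, which is reached by moving first the points nearest to the event.

These known tools are already enough to remove the logarithm, although we have not seen this recorded. In the notation of Section~\ref{sec:prelim}, the Wasserstein-ball argument gives $T\le 2\varepsilon+\delta$, and a ramp at both ends of a coupling gives $T\le\varepsilon+\frac32\delta$. Neither bound is the worst case, which for $p=1$ is $\min\{1,\varepsilon+\delta\}$. Our upper bound uses the fact that the two laws being compared have the same marginals. Our lower bounds must meet a constraint that a Wasserstein ball does not impose: the second law is the product of the marginals of the first.

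\para{Predicted sensitive attributes}
\citet{prost2021} and \citet{bharti2023} bound fairness violations when only a proxy is observed. The latter obtain tight bounds on the gaps in true and false positive rates between two groups. For the dependency measure considered here, the available estimate is Lemma~2 of \citet{leteno2025}, which we sharpen.

\section{Wasserstein Dependency Measure and Margins}\label{sec:prelim}

This section sets up the notation, recalls the link between $I_W$ and fairness, and states the earlier bound.

\subsection{Notations}

The label set $\mathcal Y$ and the attribute set $\mathcal A$ are finite, and $N=\min(|\mathcal Y|,|\mathcal A|)\ge2$. We fix $p\in[1,\infty]$ and $L>0$, and write
\[
\kappa=2^{1/p}\in[1,2],\qquad c=1-\frac\kappa2\in\Big[0,\frac12\Big],\qquad \Lambda=\frac{2L}{\kappa}.
\]
An \emph{instance} consists of random representations $(Z_y,Z_a)$ and heads $f,g$ with values in $\mathbb R^{\mathcal Y}$ and $\mathbb R^{\mathcal A}$. The predictions are $\hat Y=\arg\max f(Z_y)$ and $\hat A=\arg\max g(Z_a)$, with ties going to the smallest index. Their margins are
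\[
\xi_y=f_{\hat Y}(Z_y)-\max_{y\ne\hat Y}f_y(Z_y),\qquad
\xi_a=g_{\hat A}(Z_a)-\max_{a\ne\hat A}g_a(Z_a).
\]
We consider two classes of instances.
\begin{itemize}
\item In a \emph{norm instance}, the representations are vectors with the $p$-norm, and $f,g$ are $L$-Lipschitz from the $p$-norm to the $p$-norm. This is the setting of \citet{leteno2025}.
\item In a \emph{metric instance}, the representations lie in complete separable metric spaces, and all differences $f_i-f_j$ and $g_i-g_j$ are $\Lambda$-Lipschitz.
\end{itemize}
Every norm instance is a metric instance, because $|z_i-z_j|\le(2/\kappa)\|z\|_p$ by H\"older's inequality. A product of spaces with metrics $d_y,d_a$ always carries the metric $\|(d_y,d_a)\|_p$.

\subsection{Connection with Group Fairness}

Let $P_U$ denote the law of $U$. We set
\[
I_W(U,V)=W_1(P_{U,V},P_U\otimes P_V),\qquad T(U,V)=\mathrm{TV}(P_{U,V},P_U\otimes P_V),
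\]
where the total variation distance takes values in $[0,1]$. Labels and attributes are one-hot vectors with the $p$-norm. The demographic parity gap is $\mathbf{DP}_{a,y}=\Pb(\hat Y=y\mid A=a)-\Pb(\hat Y=y)$.

\begin{lemma}[{\citealp[Lemma~1]{leteno2025}}]\label{lem:tv}
For one-hot variables, $I_W(U,V)=\kappa\,T(U,V)$. In particular,
\[
\frac1\kappa I_W(\hat Y,A)=T(\hat Y,A)=\frac12\sum_a\Pb(A=a)\sum_y|\mathbf{DP}_{a,y}|.
\]
\end{lemma}
\begin{proof}
A short argument is included in Appendix~\ref{app:tech}.
\end{proof}

\subsection{The Existing Guarantee}

For a threshold $\xi>0$, the \emph{parameters} of an instance are
\[
\varepsilon=\frac{L\,I_W(Z_y,Z_a)}{\kappa\,\xi},\qquad \delta=1-\Pb(\xi_y\ge\xi,\ \xi_a\ge\xi).
\]
We assume throughout that $\varepsilon$ is finite. Put $n_p=\|(|\mathcal Y|-1,|\mathcal A|-1)\|_p$, $\alpha=\kappa n_p(1-\delta)$ and $\iota=L(|\mathcal Y|+|\mathcal A|)^{|1/2-1/p|}$. For norm instances, Theorem~5 of \citet{leteno2025} reads
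\begin{equation}\label{eq:old}
I_W(\hat Y,\hat A)\le\frac{2\iota}{\xi}I_W(Z_y,Z_a)\left[1+\log\left(\max\Big(4,\frac{2\xi\alpha}{\iota I_W(Z_y,Z_a)}\Big)-1\right)\right]+\kappa n_p\delta .
\end{equation}
Their Appendix~D also caps the first term at $\alpha$.

\section{Sharp Guarantees for Latent Representations}\label{sec:results}

We begin with the upper bound and its optimality. We then use finer information on the margins, and end with the true sensitive attribute.

\subsection{From Representations to Predictions}

For $\varepsilon\ge0$ and $\delta\in[0,1]$, define
\begin{equation}\label{eq:phi}
\Phi_p(\varepsilon,\delta)=\min\{1,\ \varepsilon+\delta+c\,\theta\},
\qquad
\theta=\min\Big\{\frac{2\varepsilon}{2+\kappa},\ \delta(1-\delta)\Big\}.
\end{equation}
This function is continuous and nondecreasing in both variables.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty]$, every metric instance and every $\xi>0$,
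\[
I_W(\hat Y,\hat A)\le\kappa\,\Phi_p(\varepsilon,\delta).
\]
In particular,
\begin{align}
I_W(\hat Y,\hat A)&\le\frac L\xi\,I_W(Z_y,Z_a)+\kappa\Big(2-\frac\kappa2\Big)\delta\ \le\ \frac L\xi\,I_W(Z_y,Z_a)+2\delta,\label{eq:lin1}\\
I_W(\hat Y,\hat A)&\le\frac{4}{2+\kappa}\cdot\frac L\xi\,I_W(Z_y,Z_a)+\kappa\,\delta.\label{eq:lin2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\para{Remark}
No softmax appears in the statement or in the proof, so the temperature in \citet{leteno2025} is not needed. The improvement holds for all values of the parameters. The coefficient of $LI_W(Z_y,Z_a)/\xi$ is at most $4/3$ in \eqref{eq:lin2}. In \eqref{eq:old} it is at least $2(1+\log3)$, and for $\delta<1$ it diverges as the latent dependency vanishes. The coefficient of $\delta$ is divided by $n_p\ge1$. When the cap at $\alpha$ is active, the earlier bound equals $\kappa n_p\ge\kappa\Phi_p$.

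As an illustration, take $p=2$, with $28$ labels and $2$ groups as in the Bios task of \citet{leteno2025}. If $LI_W(Z_y,Z_a)/\xi=0.05$ and $\delta=0.02$, then \eqref{eq:old} is about $1.6$, above the trivial bound $\sqrt2$. Theorem~\ref{thm:main} gives less than $0.087$.

\subsection{Optimality of the Bound}

For fixed $\mathcal Y$ and $\mathcal A$, let $\Tm(\varepsilon,\delta)$ be the supremum of $T(\hat Y,\hat A)$ over the metric instances whose parameters are at most $\varepsilon$ and $\delta$. Define $\Tn$ in the same way for norm instances. Theorem~\ref{thm:main} gives $\Tn\le\Tm\le\Phi_p$.

\begin{theorem}\label{thm:lower}
Let $p\in[1,\infty]$, $\varepsilon>0$ and $\delta\in[0,1]$.
\begin{enumerate}
\item[(a)] $\Tm(\varepsilon,\delta)\ge(1-\frac1N)\,\Phi_p(\varepsilon,\delta)$. The same holds for $\Tn$ if $p\in\{1,\infty\}$.
\item[(b)] $\Tn(\varepsilon,\delta)\ge(1-\frac1N)\min\{1,\varepsilon+\delta\}\ge(1-\frac1N)\frac{4+\kappa}{6}\,\Phi_p(\varepsilon,\delta)$.
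\item[(c)] If $N\ge4$, then $\Tn(\varepsilon,\delta)\ge(1-\frac1{N-2})(1-\sqrt\theta)^2\,\Phi_p(\varepsilon,\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\para{Remark}
By (a), $\Phi_p$ is the smallest bound for metric instances that does not depend on the number of classes, and knowing that number could gain at most a factor $1-1/N$. Since $\theta\le\min(\varepsilon,\delta)$, part (c) shows that norm instances with many classes also reach $\Phi_p$ for every $p$, up to a relative error that vanishes with either parameter.

The term $c\theta$ comes from examples on which both networks hesitate at once. Under the product of the marginals these hesitations mostly occur separately, so some mass has to move. Moving both coordinates by one unit costs $\kappa$ rather than $2$, and the saving can be spent on changing more predictions.

\begin{corollary}\label{cor:linear}
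Let $p\in[1,\infty]$ and $k_1,k_2\ge0$, and consider the inequality
\begin{equation}\label{eq:k}
I_W(\hat Y,\hat A)\le k_1\,\frac L\xi\,I_W(Z_y,Z_a)+k_2\,\kappa\,\delta .
\end{equation}
\begin{enumerate}
\item[(a)] It holds for all norm instances with all finite $\mathcal Y,\mathcal A$ if and only if
\[
k_1\ge1,\qquad k_2\ge1,\qquad \Big(1+\frac\kappa2\Big)k_1+k_2\ge3 .
\]
\item[(b)] Fix any $\mathcal Y,\mathcal A$, possibly binary. If \eqref{eq:k} holds for all norm instances, then $k_1\ge1$. If moreover $k_1=1$, then $k_2\ge2-\kappa/2$. Thus neither constant in the first inequality of \eqref{eq:lin1} can be lowered.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\subsection{Using the Distribution of the Margins}\label{sec:law}

Both theorems come from a reduction to a transport problem in the plane. A \emph{plan} is a random tuple $(R,S,R',S',C)$, with $R,S,R',S'\ge0$ and $C\in\{0,1,2\}$, such that $(R',S')$ has law $P_R\otimes P_S$. The first four entries stand for the two margins before and after transport, and $C$ indicates which prediction changes, if any. Set
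\[
\rho_1=\begin{cases}R+R'&\text{if }C=1,\\|R-R'|&\text{otherwise,}\end{cases}
\qquad
\rho_2=\begin{cases}S+S'&\text{if }C=2,\\|S-S'|&\text{otherwise.}\end{cases}
\]
The \emph{cost} of the plan is $\E\|(\rho_1,\rho_2)\|_p$ and its \emph{value} is $\Pb(C\ne0)$. Let $\Psi_p(\pi,w)$ be the supremum of the values of the plans with $(R,S)\sim\pi$ and cost at most $w$.

\begin{theorem}\label{thm:law}
Let $\pi$ be a law on $(0,\infty)^2$, and let $w$ be such that some plan with $(R,S)\sim\pi$ has cost at most $w$. The supremum of $T(\hat Y,\hat A)$ over the metric instances with $(\xi_y,\xi_a)\sim\pi$ and $\Lambda I_W(Z_y,Z_a)\le w$ lies between $(1-\frac1N)\Psi_p(\pi,w)$ and $\Psi_p(\pi,w)$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:toplan} and the lower bound is Lemma~\ref{lem:realize} with $n=N$, both in Appendix~\ref{app:tech}.
\end{proof}

The answer is explicit under a margin condition in the style of \citet{mammen1999}.

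\begin{corollary}\label{cor:rate}
Let $K_y,K_a,\gamma>0$. If a metric instance satisfies $\Pb(\xi_y<t)\le K_yt^\gamma$ and $\Pb(\xi_a<t)\le K_at^\gamma$ for all $t>0$, then
\[
T(\hat Y,\hat A)\le(K_y+K_a)^{\frac1{1+\gamma}}\left(\frac{1+\gamma}{\gamma}\cdot\frac{L\,I_W(Z_y,Z_a)}{\kappa}\right)^{\frac\gamma{1+\gamma}}.
\]
For every $p$, there are norm instances satisfying these conditions along which $I_W(Z_y,Z_a)\to0$ and the ratio of the left side to the right side is at least $1-1/N-o(1)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\subsection{From the Demonic Model to the True Attribute}

Let $\eta=\Pb(A\ne\hat A)$. Lemma~2 of \citet{leteno2025} amounts to $T(\hat Y,A)\le T(\hat Y,\hat A)+2\eta$. Its optimal form uses the function
\[
\Gamma(t,\eta)=\begin{cases}t+2\eta-\dfrac{\eta^2}{1-t}&\text{if }t+\eta<1,\\[4pt]1&\text{otherwise,}\end{cases}
\]
which is nondecreasing in both variables.

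\begin{lemma}\label{lem:proxy}
$T(\hat Y,A)\le\Gamma\big(T(\hat Y,\hat A),\eta\big)$.
\end{lemma}

\begin{theorem}\label{thm:true}
Every metric instance satisfies $I_W(\hat Y,A)\le\kappa\,\Gamma\big(\Phi_p(\varepsilon,\delta),\eta\big)$.

Conversely, let $\varepsilon>0$ and $\delta,\eta\in[0,1]$. The supremum of $T(\hat Y,A)$, over all finite $\mathcal Y,\mathcal A$, all norm instances with parameters at most $\varepsilon,\delta$, and all $A$ with $\Pb(A\ne\hat A)\le\eta$, is at least $\Gamma(\min\{1,\varepsilon+\delta\},\eta)$.
\end{theorem}
\begin{proof}
Both results are proved in Appendix~\ref{app:proxy}.
\end{proof}

\para{Remark}
For $p=1$ the two sides agree for all $(\varepsilon,\delta,\eta)$, so the whole passage from the penalty to demographic parity is exact. They also agree for every $p$ when $\delta=0$, which shows that Lemma~\ref{lem:proxy} is optimal.

The upper bounds hold for any law of the data. In particular, they hold conditionally on the true label $Y=y$. With $\varepsilon,\delta,\eta$ computed under that conditional law, $\Gamma(\Phi_p(\varepsilon,\delta),\eta)$ bounds the average violation of equality of opportunity,
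\[
\sum_a\Pb(A=a\mid Y=y)\,\big|\Pb(\hat Y=y\mid Y=y,A=a)-\Pb(\hat Y=y\mid Y=y)\big|.
\]

\section{Conclusion}\label{sec:conclusion}

At a fixed margin threshold, the dependency between hard predictions is bounded linearly by the dependency between representations and by the probability of a small margin, with constants free of the number of classes. We determined all admissible constants for every $p$, and the full worst-case function for metric instances. The temperature and the logarithm in the earlier guarantee were due to its proof.

\para{Perspectives}
The penalty enters the sharp bound only through $LI_W(Z_y,Z_a)/\xi$. Shrinking the representations while enlarging the weights of the heads leaves this ratio unchanged, so it may be a better training objective than $I_W$ alone. It would also be useful to have sharp bounds for the restricted families of critics used to estimate $I_W$.

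\section{Limitations}\label{sec:limits}

Three gaps remain. For a fixed number of classes, we determine the worst case over metric instances only up to the factor $1-1/N$. For norm instances with $1<p<\infty$, we do not find the exact function when both parameters are large. With many classes, the ratio between our upper and lower bounds is then at most $6/(4+\kappa)$, which is below $1.11$ for $p=2$. Theorem~\ref{thm:true} is shown to be exact for $p=1$ or $\delta=0$, but not in general.

Our results concern the true value of $I_W$, which a trained critic may underestimate. They are worst-case statements, and we report no experiments.

\appendix

\section{Technical Lemmas}\label{app:tech}

Multiplying the metrics (or the vectors) by $\Lambda$, we assume in all appendices that $\Lambda=1$, that is, $L=\kappa/2$. When a threshold is fixed, we also divide the metrics and the logits by $\xi$, so that
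\[
\xi=1,\qquad I_W(Z_y,Z_a)=2\varepsilon .
\]
These rescalings preserve the predictions, the parameters and both classes of instances. We number labels and attributes from $1$, and $e_i$ denotes the $i$-th basis vector.

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Distinct pairs of one-hot vectors are at distance at least $\kappa$, so $I_W\ge\kappa T$. Conversely, keep $V$ fixed and, given $V=v$, couple $P_{U\mid V=v}$ and $P_U$ maximally. This costs $\kappa\sum_v\Pb(V=v)\,\mathrm{TV}(P_{U\mid V=v},P_U)=\kappa T(U,V)$. Expanding the total variations gives the formula with $\mathbf{DP}_{a,y}$.
\end{proof}

\begin{lemma}[From instances to plans]\label{lem:toplan}
For every metric instance there is a plan with $(R,S)=(\xi_y,\xi_a)$, cost at most $I_W(Z_y,Z_a)$, and value at least $T(\hat Y,\hat A)$.
\end{lemma}
\begin{proof}
Let $z,z'$ have predicted labels $i,j$ and margins $r,r'$. If $i=j$, both margins are values of the $1$-Lipschitz function $\min_{k\ne i}(f_i-f_k)$, so $|r-r'|\le d_y(z,z')$. If $i\ne j$, then
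\[
|r-r'|\le r+r'\le(f_i-f_j)(z)-(f_i-f_j)(z')\le d_y(z,z').
\]
The same holds for $g$.

Take an optimal coupling of $(Z_y,Z_a)$ with $(Z_y',Z_a')\sim P_{Z_y}\otimes P_{Z_a}$. One exists because the spaces are complete and separable \citep[Theorem~4.1]{villani2009}. Let $R,S,R',S'$ be the four margins, and let $\hat Y',\hat A'$ be the predictions at $(Z_y',Z_a')$. Set $C=1$ if $\hat Y\ne\hat Y'$, $C=2$ if $\hat Y=\hat Y'$ and $\hat A\ne\hat A'$, and $C=0$ otherwise. This is a plan with $\rho_1\le d_y(Z_y,Z_y')$ and $\rho_2\le d_a(Z_a,Z_a')$, which bounds its cost. Since $(\hat Y',\hat A')\sim P_{\hat Y}\otimes P_{\hat A}$, the coupling inequality gives $T(\hat Y,\hat A)\le\Pb(C\ne0)$.
\end{proof}

\begin{lemma}[From plans to instances]\label{lem:realize}
Consider a plan with $R,S>0$, and let $2\le n\le N$. There is a metric instance with predictions in $\{1,\dots,n\}$ and margins $(R,S)$, such that $I_W(Z_y,Z_a)$ is at most the cost of the plan and
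\[
T(\hat Y,\hat A)=\Big(1-\frac1n\Big)\Pb(C\ne0).
\]
It can be taken to be a norm instance if $p\in\{1,\infty\}$, or if $(R',S')=(R,S)$ almost surely.
\end{lemma}
\begin{proof}
We use the spaces $\mathbb R^{\mathcal Y}$ and $\mathbb R^{\mathcal A}$, with the same formulas on both sides:
\begin{center}
\begin{tabular}{lccc}
\toprule
Case & Norm & Head & Point $\phi(r,i)$\\
\midrule
metric instance, or $p=1$ & $\|\cdot\|_1$ & $z\mapsto z$ & $re_i$\\
$p=\infty$ & $\|\cdot\|_\infty$ & $z\mapsto z/2$ & $r\,(2e_i-\sum_ke_k)$\\
$(R',S')=(R,S)$ & $\|\cdot\|_p$ & $z\mapsto\kappa z/2$ & $(2r/\kappa)e_i$\\
\bottomrule
\end{tabular}
\end{center}
In each row the head has the required Lipschitz property, and $\phi(r,i)$ has prediction $i$ and margin $r$. The distance from $\phi(r,i)$ to $\phi(r',j)$ is $|r-r'|$ if $i=j$ and $r+r'$ otherwise. In the last row this is only claimed, and only needed, for $r=r'$.

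Let $I,J$ be independent, uniform on $\{1,\dots,n\}$, and independent of the plan. Let $(I_0,J_0)$ equal $(I,J)$ if $C=0$, $(J,J)$ if $C=1$, and $(I,I)$ if $C=2$. Define
\[
Z_y=\phi(R,I_0),\quad Z_a=\phi(S,J_0),\qquad Z_y'=\phi(R',I),\quad Z_a'=\phi(S',J).
\]
Given the plan, each of $I_0$ and $J_0$ is uniform. Hence $Z_y'$ has the law of $Z_y$, and $Z_a'$ has the law of $Z_a$. Moreover $Z_y'$ and $Z_a'$ are independent, because $R',S',I,J$ are. We have therefore coupled the joint law with the product of its marginals. The two coordinates move by at most $\rho_1$ and $\rho_2$, which bounds $I_W(Z_y,Z_a)$.

Finally, the law of $(\hat Y,\hat A)=(I_0,J_0)$ is a mixture of the uniform law on the diagonal, with weight $\Pb(C\ne0)$, and the uniform law on $\{1,\dots,n\}^2$. The latter is the product of the marginals, and the total variation distance between these two uniform laws is $1-1/n$.
\end{proof}

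\section{Bounding $I_W(\hat Y,\hat A)$ from Above}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the plan of Lemma~\ref{lem:toplan}. By Lemma~\ref{lem:tv}, it suffices to show that $\Pb(C\ne0)\le\Phi_p(\varepsilon,\delta)$. Apply the ramp $r\mapsto(1-r)_+$ to $R,S,R',S'$, and call the results $u,v,u',v'\in[0,1]$. Put
\[
D=\|(\rho_1,\rho_2)\|_p,\qquad B=\mathbf 1\{u+v>0\},\qquad \Delta=u+v-u'-v'.
\]
Because $(R',S')\sim P_R\otimes P_S$, we have
\begin{equation}\label{eq:means}
\E D\le2\varepsilon,\qquad \E B=\delta,\qquad \E\Delta=0,\qquad \E[u'v']=\E u\,\E v .
\end{equation}
The ramp is $1$-Lipschitz, so $\rho_1\ge|u-u'|$ and $\rho_2\ge|v-v'|$. H\"older's inequality gives
\begin{equation}\label{eq:f1}
D\ge\frac\kappa2(\rho_1+\rho_2)\ge\frac\kappa2\Delta .
\end{equation}
If $B=0$, then $u=v=0$ and $R,S\ge1$. In that case
\begin{equation}\label{eq:f2}
D\ge2-u'\ \text{ if }C=1,\qquad D\ge2-v'\ \text{ if }C=2 .
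\end{equation}
We now prove two pointwise inequalities. Both are symmetric in the two coordinates, so the case $C=2$ follows from the case $C=1$.

\para{First inequality.}
We claim that
\begin{equation}\label{eq:p1}
\mathbf 1\{C\ne0\}\le B+\frac2{2+\kappa}\Big(D-\frac\kappa2\Delta\Big).
\end{equation}
The last bracket is nonnegative by \eqref{eq:f1}, so only the case $B=0$, $C=1$ needs checking. There $-\Delta\ge u'$, and \eqref{eq:f2} gives
\[
D-\frac\kappa2\Delta\ge2-u'+\frac\kappa2u'\ge1+\frac\kappa2 .
\]
This proves \eqref{eq:p1}. Taking expectations with \eqref{eq:means},
\begin{equation}\label{eq:b1}
\Pb(C\ne0)\le\delta+\frac{4\varepsilon}{2+\kappa}=\varepsilon+\delta+c\,\frac{2\varepsilon}{2+\kappa}.
\end{equation}

\para{Second inequality.}
We claim that
\begin{equation}\label{eq:p2}
\mathbf 1\{C\ne0\}\le B+\frac{D-\Delta}2+c\Big(\frac{u+v}2-u'v'\Big).
\end{equation}
Suppose $B=1$. By \eqref{eq:f1}, $D-\Delta\ge-c\Delta$, so the right side is at least
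\[
1+c\Big(\frac{u'+v'}2-u'v'\Big)\ge1 .
\]
Suppose $B=0$. The right side is then $\frac12(D+u'+v')-cu'v'$, which is at least $\frac12(D+u')$ since $cu'\le\frac12$. This is nonnegative, and it is at least $1$ when $C=1$, by \eqref{eq:f2}. This proves \eqref{eq:p2}. Taking expectations,
\[
\Pb(C\ne0)\le\varepsilon+\delta+c\Big[\frac14-\Big(\frac12-\E u\Big)\Big(\frac12-\E v\Big)\Big].
\]
Since $u,v\le B$, both $\E u$ and $\E v$ are at most $\delta$. For $\delta\le\frac12$, it follows that
\begin{equation}\label{eq:b2}
\Pb(C\ne0)\le\varepsilon+\delta+c\,\delta(1-\delta).
\end{equation}

\para{Combining the two.}
If $\theta=2\varepsilon/(2+\kappa)$, we use \eqref{eq:b1}. Otherwise $\theta=\delta(1-\delta)$ and $\varepsilon\ge(1+\kappa/2)\theta$. If then $\delta\le\frac12$, we use \eqref{eq:b2}. If $\delta>\frac12$, we have $\varepsilon+\delta+c\theta\ge\delta+2\delta(1-\delta)\ge1$, and there is nothing to prove. Finally, \eqref{eq:lin1} follows from $\theta\le\delta$ and $\kappa(2-\kappa/2)\le2$, and \eqref{eq:lin2} follows from $\theta\le2\varepsilon/(2+\kappa)$.
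\end{proof}

\section{Matching Instances}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The claimed lower bounds are continuous in $\varepsilon$. It therefore suffices to reach them, for each $\tau\in(0,1)$, by an instance with $I_W(Z_y,Z_a)\le2\varepsilon+O(\tau)$ and second parameter at most $\delta$. Indeed, one can apply this to $\varepsilon'<\varepsilon$ with $\tau$ small, and then let $\varepsilon'\uparrow\varepsilon$. The constructions below also make sense for $\varepsilon=0$.

\para{Part (a).}
If $\varepsilon+\delta+c\theta>1$, decrease $\varepsilon$ until this expression equals $1$, which leaves $\Phi_p$ unchanged. Set
\[
s=\varepsilon-\Big(1+\frac\kappa2\Big)\theta\ge0,\qquad t=\frac\theta{1-\delta}\in[0,\delta],
\]
with $t=0$ if $\delta=1$. Then $\delta+2\theta+s=\Phi_p(\varepsilon,\delta)\le1$. Consider the following law.
\begin{center}
\begin{tabular}{ccccc}
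\toprule
Probability & $(R,S)$ & $(R',S')$ & $C$ & $\|(\rho_1,\rho_2)\|_p$\\
\midrule
$\delta t$ & $(0,0)$ & $(0,0)$ & $1$ & $0$\\
$\theta$ & $(0,0)$ & $(1,1)$ & $1$ & $\kappa$\\
$\delta-t$ & $(0,1)$ & $(0,1)$ & $1$ & $0$\\
$\theta$ & $(1,1)$ & $(0,1)$ & $1$ & $1$\\
$\theta$ & $(1,1)$ & $(1,0)$ & $2$ & $1$\\
$s$ & $(1,1)$ & $(1,1)$ & $1$ & $2$\\
$1-\delta-2\theta-s$ & $(1,1)$ & $(1,1)$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Since $\theta=(1-\delta)t$, we get $\Pb(R=0)=\delta$ and $\Pb(S=0)=t$. The pair $(R',S')$ equals $(0,0)$, $(0,1)$ and $(1,0)$ with probabilities $\delta t$, $\delta(1-t)$ and $(1-\delta)t$. Hence this law is a plan. Its cost is $(2+\kappa)\theta+2s=2\varepsilon$, its value is $\Phi_p(\varepsilon,\delta)$, and $\Pb(\min(R,S)<1)=\delta$.

Replace every margin equal to $0$ by $\tau$. The result is still a plan, and its cost grows by at most $4\tau$. Lemma~\ref{lem:realize} with $n=N$ gives (a).

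\para{Part (b).}
Use the same table with $\theta$ and $t$ replaced by $0$, and with $s=\min\{\varepsilon,1-\delta\}$. The cost is at most $2\varepsilon$ and the value is $\min\{1,\varepsilon+\delta\}$. Now $(R',S')=(R,S)$, so after replacing $0$ by $\tau$, Lemma~\ref{lem:realize} gives a norm instance for every $p$. For the second inequality, \eqref{eq:phi} implies $\varepsilon+\delta\ge(2+\kappa/2)\theta$, and hence $\varepsilon+\delta+c\theta\le\frac6{4+\kappa}(\varepsilon+\delta)$.

\para{Part (c).}
Let $s=\varepsilon-(1+\kappa/2)\theta$. Apply the construction of (b) to the parameters $(s,\delta-\theta)$, with $n=N-2$ and heads $z\mapsto\kappa z/2$. We obtain representations $(G_y,G_a)$ with $I_W(G_y,G_a)\le2s+O(\tau)$, whose predictions have dependency
\[
T_G=\Big(1-\frac1{N-2}\Big)\min\{1,s+\delta-\theta\}.
\]
In each of the two spaces, add the points
\[
b=\frac2\kappa e_{N-1},\qquad m=\frac1\kappa\big((1-\tau)e_{N-1}+(1+\tau)e_N\big).
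\]
The point $b$ has prediction $N-1$ and margin $1$. The point $m$ has prediction $N$ and margin $\tau$. Their distance is $1+\tau$.

Let $h=\sqrt\theta$. Flag each coordinate with probability $h$, independently of the other and of $(G_y,G_a)$, and set
\[
(Z_y,Z_a)=\begin{cases}
(G_y,G_a)&\text{if neither is flagged,}\\
(b,G_a)&\text{if only the first is flagged,}\\
(G_y,b)&\text{if only the second is flagged,}\\
(m,m)&\text{if both are flagged.}
\end{cases}
\]
A margin below $1$ occurs with probability at most $(\delta-\theta)+h^2=\delta$.

Under either marginal, an unflagged coordinate has the law of $G_y$ or $G_a$, and a flagged one equals $m$ with probability $h$ and $b$ otherwise. We reach the product of the marginals by keeping the flags and moving as follows.
\begin{itemize}
\item With no flag, use an optimal coupling for $I_W(G_y,G_a)$.
\item With one flag, keep the unflagged coordinate, and move $b$ to $m$ with probability $h$.
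\item With two flags, move each coordinate independently from $m$ to $b$ with probability $1-h$.
\end{itemize}
Hence
\[
I_W(Z_y,Z_a)\le I_W(G_y,G_a)+(1+\tau)(2h^2+\kappa h^2)\le2\varepsilon+O(\tau).
\]

It remains to bound $T(\hat Y,\hat A)$, which is the sum over cells of the positive part of the joint law minus the product law. On $\{1,\dots,N-2\}^2$, both laws are $(1-h)^2$ times the corresponding laws for $(G_y,G_a)$. The event $\{\hat Y=N-1,\ \hat A\le N-2\}$ has joint probability $h(1-h)$ and product probability $h(1-h)^2$, and so does the symmetric event. The cell $(N,N)$ has probabilities $h^2$ and $h^4$. Therefore
\[
T(\hat Y,\hat A)\ge(1-h)^2T_G+2h^2(1-h)+h^2(1-h^2)\ge(1-h)^2(T_G+3\theta).
\]
Since $(s+\delta-\theta)+3\theta=\varepsilon+\delta+c\theta$, we have $T_G+3\theta\ge(1-\frac1{N-2})\Phi_p(\varepsilon,\delta)$. This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

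After division by $\kappa$, inequality \eqref{eq:k} reads $T(\hat Y,\hat A)\le k_1\varepsilon+k_2\delta$.

\para{Part (a).}
The region in the statement has vertices $(1,2-\kappa/2)$ and $(4/(2+\kappa),1)$, and each of its points dominates a convex combination of them. These vertices correspond to \eqref{eq:lin1} and \eqref{eq:lin2}, so the conditions are sufficient.

Conversely, Theorem~\ref{thm:lower}(b) with $N\to\infty$ gives $k_1\varepsilon+k_2\delta\ge\min\{1,\varepsilon+\delta\}$, which forces $k_1,k_2\ge1$. Next take $\varepsilon=(1+\kappa/2)\delta$ with $\delta$ small. Then $\theta=\delta(1-\delta)$ and $\Phi_p=3\delta-c\delta^2$. Theorem~\ref{thm:lower}(c), with $N\to\infty$ and then $\delta\to0$, gives the third condition.

\para{Part (b).}
Take real representations, with both heads of the form $z\mapsto(z/2,-z/2,-1,\dots,-1)$. These heads are $(\kappa/2)$-Lipschitz. For $0<|z|\le1$, the prediction is determined by the sign of $z$ and the margin is $|z|$.

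If $Z_y=Z_a$ is uniform on $\{-1,1\}$, then $\delta=0$ and $T(\hat Y,\hat A)=\frac12$. Resampling $Z_a$ costs $1$ on average, so $\varepsilon\le\frac12$. Hence $k_1\ge1$.

Now let $Z_y=Z_a$ take the values $-1,\tau,1$ with probabilities $1-2\delta,\delta,\delta$, where $0<\delta<\frac12$. Put $w=\delta(1-2\delta)$. The second parameter is $\delta$, and $T(\hat Y,\hat A)=4w$. The following moves turn the joint law into the product of its marginals.
\begin{center}
\begin{tabular}{ccc}
\toprule
Move & Mass & Distance, up to $O(\tau)$\\
\midrule
$(-1,-1)\to(\tau,-1)$ and $(-1,-1)\to(-1,\tau)$ & $w$ each & $1$\\
$(\tau,\tau)\to(-1,1)$ & $w$ & $\kappa$\\
$(1,1)\to(1,-1)$ & $w$ & $2$\\
$(\tau,\tau)\to(\tau,1)$ and $(1,1)\to(1,\tau)$ & $\delta^2$ each & $1$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\varepsilon\le(2+\kappa/2)w+\delta^2+O(\tau)$. If $k_1=1$, letting $\tau\to0$ gives $k_2\delta\ge(2-\kappa/2)w-\delta^2$. Divide by $\delta$ and let $\delta\to0$. \qed

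\section{Polynomial Margin Conditions}\label{app:rate}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $\Lambda=1$ and the threshold is not normalized. Write $K=K_y+K_a$ and $M=LI_W(Z_y,Z_a)/\kappa=I_W(Z_y,Z_a)/2$. Take the plan of Lemma~\ref{lem:toplan}. For $\xi>0$, let $u,v,u',v'$ be the images of $R,S,R',S'$ under $r\mapsto(1-r/\xi)_+$. If $C=1$ then $\rho_1/\xi\ge2-u-u'$, and similarly if $C=2$. Hence
\[
2\cdot\mathbf 1\{C\ne0\}\le\frac{\|(\rho_1,\rho_2)\|_p}\xi+u+u'+v+v'.
\]
We have $\E u=\E u'=\xi^{-1}\int_0^\xi\Pb(R<t)\,dt\le K_y\xi^\gamma/(1+\gamma)$, and likewise for $v$. Therefore
\[
T(\hat Y,\hat A)\le\frac M\xi+\frac{K\xi^\gamma}{1+\gamma}.
\]
The choice $\xi^{1+\gamma}=(1+\gamma)M/(\gamma K)$ gives the stated bound. If $M=0$, let $\xi\to0$.

For the converse, let $R,S$ be independent with distribution functions $\min(1,K_yt^\gamma)$ and $\min(1,K_at^\gamma)$. Set $(R',S')=(R,S)$, $H=\min(R,S)$ and $F(t)=\Pb(H<t)$, so that $F(t)\sim Kt^\gamma$ as $t\to0$. For a given $t$, let $C$ be the index of the smaller of $R,S$ when $H<t$, and let $C=0$ otherwise. Lemma~\ref{lem:realize} gives a norm instance with $T(\hat Y,\hat A)=(1-1/N)F(t)$ and
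\[
M\le\E\big[H\,\mathbf 1\{H<t\}\big]=tF(t)-\int_0^tF(r)\,dr\sim\frac{\gamma K}{1+\gamma}\,t^{1+\gamma}.
\]
For this instance, the right side of the bound is at most $(1+o(1))Kt^\gamma$ as $t\to0$.
\end{proof}

\section{Bounding $I_W(\hat Y,A)$}\label{app:proxy}

For $t<1$, we can write $\Gamma(t,\eta)=1-(1-t-\eta)_+^2/(1-t)$. We also use the identity $1-\mathrm{TV}(P,Q)=\sum\min(P,Q)$ for laws on a finite set.

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
Let $\mu_y=\Pb(\hat Y=y)$ and $\nu_a=\Pb(\hat A=a)$. Define
\[
q_{y,a}=\min\{\Pb(\hat Y=y,\hat A=a),\ \mu_y\nu_a\},\qquad
\ell_{y,a}=\Pb(\hat Y=y,\hat A=a,A\ne a).
\]
Put $o_a=\sum_yq_{y,a}\le\nu_a$ and $\eta_a=\sum_y\ell_{y,a}$. Then $\sum_a\eta_a=\eta$, and $o:=\sum_ao_a=1-T(\hat Y,\hat A)$ is positive.

Fix $a$ with $o_a>\eta_a$, and let $\lambda_a=1-\eta_a/o_a\in(0,1]$. We have
\[
\Pb(\hat Y=y,A=a)\ge(q_{y,a}-\ell_{y,a})_+,\qquad
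\mu_y\Pb(A=a)\ge\mu_y(\nu_a-\eta_a)\ge\lambda_a\mu_y\nu_a\ge\lambda_aq_{y,a}.
\]
The minimum of the two left sides is thus at least $\lambda_a(q_{y,a}-\ell_{y,a})$. Summing over $y$ gives $(o_a-\eta_a)^2/o_a$. By the Cauchy--Schwarz inequality,
\[
1-T(\hat Y,A)\ge\sum_{a:\,o_a>\eta_a}\frac{(o_a-\eta_a)^2}{o_a}\ge\frac{\big(\sum_a(o_a-\eta_a)_+\big)^2}{o}\ge\frac{(o-\eta)_+^2}{o}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
The upper bound follows from Lemmas~\ref{lem:tv} and~\ref{lem:proxy}, Theorem~\ref{thm:main}, and the monotonicity of $\Gamma$.

For the lower bound, let $t=\min\{1,\varepsilon+\delta\}$ and $o=1-t$. Take $|\mathcal Y|=|\mathcal A|=n+1$, heads $z\mapsto\kappa z/2$, and $\phi(r,i)=(2r/\kappa)e_i$. Let $I$ be uniform on $\{1,\dots,n\}$ and $Z_y=\phi(1,I)$. By a choice independent of $I$, let $Z_a$ be
\[
\phi(\tau,I),\quad\phi(1,I)\quad\text{or}\quad\phi(1,n+1),
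\qquad\text{with probabilities }\delta,\ t-\delta\text{ and }o .
\]
The second parameter is $\delta$. Replacing $I$ by an independent copy inside $Z_a$ shows that $I_W(Z_y,Z_a)\le2\tau+2(t-\delta)\le2\varepsilon+2\tau$.

Let $h=\lfloor n\min\{1,\eta/o\}\rfloor/n$, with $h=0$ if $o=0$. Set $A=I$ when $\hat A=n+1$ and $I\le nh$, and set $A=\hat A$ otherwise. Then $\Pb(A\ne\hat A)=oh\le\eta$. The law of $(\hat Y,A)$ is carried by the diagonal and by the cells $(i,n+1)$ with $nh<i\le n$. The product of its marginals gives mass at most $1/n$ to the first set and mass $o(1-h)^2$ to the second. Hence
\[
T(\hat Y,A)\ge1-o(1-h)^2-\frac1n,
\]
and the right side tends to $\Gamma(t,\eta)$ as $n\to\infty$. Since $\Gamma$ is continuous, the excess $2\tau$ is removed as in Appendix~\ref{app:lower}.
\end{proof}

\end{document}
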